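# An Approximation Scheme for the Traveling Tournament Problem with Fixed Trip Length on Planar and Bounded-Treewidth Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Traveling Tournament Problem TTP-$k$ asks for a double round-robin schedule of minimum total travel in which no team plays more than $k$ consecutive home games or away games. In general metrics it is APX-hard for every fixed $k\ge3$. We show that, for every fixed $k\ge 2$, it has a deterministic polynomial-time approximation scheme when the teams travel in a planar graph, a graph of bounded treewidth or a graph of bounded highway dimension. The same holds in doubling metrics. The usual independent lower bound cannot certify such a result: for $k=3$ it is off by a constant factor already on outerplanar graphs. We replace it by a linear program that couples trips with home-away patterns, and we round this program to super-matches between super-teams that are small copies of the league.

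## 1 Introduction

In a double round-robin tournament every team visits every other team once. A team saves travel by visiting several nearby opponents on one trip, so each team faces a vehicle routing problem. These problems are tied together, because an opponent can be visited only while it is at home and has no other guest.

Vehicle routing with bounded capacity has approximation schemes on the standard models of road networks, namely planar graphs and graphs of bounded highway dimension. We prove that the whole tournament can be scheduled almost optimally on these networks too.

### 1.1 Problem Definition

**TTP-$k$:** We are given a set $V$ of $n\ge4$ teams, with $n$ even, and metric distances $d$ between their venues. Teams may share a venue. We seek a schedule of $2(n-1)$ days, with every team playing once a day, that minimizes total travel subject to the following constraints.

- **Constraint 1:** Every team plays exactly once at the venue of every other team.
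- **Constraint 2:** No two teams meet on consecutive days.
- **Constraint 3:** Teams start and finish at home, and move directly between the venues of consecutive games.
- **Constraint 4:** No team has more than $k$ consecutive home games or more than $k$ consecutive away games.

The optimal value is denoted by $\mathrm{OPT}$.

### 1.2 Previous Work

The problem is due to Easton, Nemhauser and Trick [8], and [12] is a recent survey. The standard benchmark is the *independent lower bound* ILB, the sum over all teams of the length of the best itinerary for that team alone.

For $k=2$ this bound is asymptotically exact. Thielen and Westphal [11] and Xiao and Kou [14] obtained ratio $1+O(1/n)$ for $4\mid n$ by grouping the teams into pairs. Zhao and Xiao [15] obtained $1+3/n$ for $4\mid n$ and $1+5/n$ otherwise. Our starting point is the schedule of Chatterjee and Roy [6]. They form super-teams of two nearby teams and arrange the season in levels of *super-matches*. They repair home-away patterns with four-day blocks called *flips*.

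For fixed $k\ge3$ the problem is APX-hard [17]. Ratios known in general metrics include $139/87+O(1/n)$ for $k=3$ and $17/10+O(1/n)$ for $k=4$ [19], and $5$ for all $k$ [18]. Zhao and Xiao [16] gave an approximation scheme for teams on a line. To our knowledge, no scheme was known for any $k\ge3$ even on trees.

We use three results on vehicle routing. In that problem, clients must be covered at minimum total length by closed tours from a depot, each serving at most $k$ clients.

- **(R1)** For fixed $k$ and fixed treewidth, vehicle routing can be solved exactly in polynomial time ([3]; see [4, Lemma 4]).
- **(R2)** Fix $\varepsilon>0$. Given a planar graph with metric $d$ and a vertex $c$, one can list in polynomial time embeddings into graphs $H$ whose treewidth is bounded in terms of $\varepsilon$. Each satisfies $d\le d_H$. Under some distribution on the list, $\mathbb E\,d_H(u,v)\le d(u,v)+\varepsilon(d(u,c)+d(v,c))$ for all $u,v$ [4, Theorem 2 and Section 4.2].
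- **(R3)** For graphs of fixed highway dimension, as defined in [3], the same holds with a single embedding [3, Theorem 3].

### 1.3 Our Result

**Main Theorem.** *Fix $k\ge2$ and $\varepsilon>0$. TTP-$k$ has a deterministic polynomial-time $(1+\varepsilon)$-approximation algorithm when $d$ is the shortest-path metric of a given edge-weighted graph that has bounded treewidth, is planar, or has bounded highway dimension. The same holds when $d$ has bounded doubling dimension.*

The last case includes Euclidean distances in fixed dimension, a setting raised in [17]. It is a by-product, and the work lies in the graph classes. There, different visitors prefer different trips, and their preferences can force incompatible patterns on their hosts. Section 5 shows that this costs a constant factor over ILB.

The proof has three parts.

1. At a suitable scale, almost all teams lie in small cells that have many interchangeable copies.
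2. On such cells, an optimal schedule gives a solution to a linear program of polynomial size.
3. Every solution of the program can be rounded to a feasible super-match of almost the same cost. Here a super-team is a sample of the whole league, rather than a cluster of neighbours as in [6].

The constants in the running time are enormous. The result classifies the problem and is not a practical method.

## 2 Preliminaries

### 2.1 Definitions and Notations

A *match day* $F$ is a perfect matching of a set of teams, with a venue for each game. It gives every team a letter, H (home) or A (away). The day with all venues reversed is $\bar F$.

**Definition 2.1 (Super-match).** A sequence of match days is *sealed* if it satisfies Constraint 4 and every team changes its letter between the first two days and between the last two days. Let $X$ and $Y$ be disjoint sets of $p$ teams each. A *super-match* between them is a sealed sequence of $2p$ days that satisfies Constraint 2 and contains each of the $2p^2$ games between $X$ and $Y$ once.

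A concatenation of sealed sequences is sealed, since a run that crosses a junction has length two.

**Definition 2.2 (Route).** A *route* of a team is a sequence of its away games on consecutive days, and a *trip* is a maximal route. The *length* of a route is the length of the closed walk from the team's home through these venues. The steps of the walk are its *legs*.

By the triangle inequality, any partition of the away games into routes gives an upper bound on the travel.

Until Theorem 6.6, the venues lie in a graph of treewidth at most $w$. We assume that $1/\varepsilon$ is an odd integer, large in terms of $k$. The notation $O(\cdot)$ hides factors that depend **only on $k$**. A *constant* may depend on $k,w,\varepsilon$. We assume that $n$ exceeds a suitable constant, since smaller instances can be solved by exhaustive search.

Let $c$ be a team minimizing $\sum_v d(c,v)$, and put $r_v=d(c,v)$. We ignore the trivial case in which all distances vanish, and scale so that $\sum_v r_v=n$. A one-game route of $x$ to $y$ has length at most $2(r_x+r_y)$.

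The intervals $(\rho,\rho/\varepsilon]$ for $\rho=\varepsilon^{-1},\varepsilon^{-2},\dots,\varepsilon^{-1/\varepsilon}$ are disjoint. As in Baker's shifting technique [1], we can therefore fix one of these $\rho$ with
$$\sum_{v:\ \rho<r_v\le\rho/\varepsilon}r_v\le\varepsilon n .$$
A team is *near* if $r_v\le\rho$, *far* if $r_v>\rho/\varepsilon$, and *middle* otherwise. Put
$$\eta=\varepsilon/\rho,\qquad G=1/\eta .$$
Then $G$ is an odd integer, and there are at most $\eta n$ middle teams and at most $\eta n$ far teams. Any two near teams are within distance $2\rho$. Hence $O(\eta n^2)$ legs between near teams have total length $O(\varepsilon n^2)$.

### 2.2 A Lower Bound for TTP-$k$

A trip is at least twice as long as the distance to each of its at most $k$ hosts. This gives the known bound [10, 13]
$$\mathrm{OPT}\ge\frac2k\sum_{x}\sum_y d(x,y)\ge\frac{2n^2}{k}.\tag{1}$$
So an additive error $O(\varepsilon n^2)$ is enough for our purpose.

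Let $\Phi\le 2n$ be the optimal vehicle routing cost of the far teams from the depot $c$, and put
$$\Psi=n\Phi+\frac{2n}{k}\sum_{v\text{ far}}r_v .$$
Fix an optimal schedule for the rest of the paper. For a set $U$ of near teams, a *$U$-route* is a maximal route of this schedule whose visitor and hosts all lie in $U$. Let $\mathrm{len}(U)$ be the total length of the $U$-routes.

**Lemma 2.3.** *If $n-|U|=O(\eta n)$, then $\mathrm{OPT}\ge \mathrm{len}(U)+\Psi-O(\varepsilon n^2)$.*

**Proof.** Let $x\in U$, and call a trip of $x$ *mixed* if it has a host outside $U$. The other trips of $x$ are $U$-routes. There are $O(\eta n)$ mixed trips, so the $U$-routes inside them have total length $O(\varepsilon n)$.

Shortcut each mixed trip to its far hosts, and move its depot from $x$ to $c$. This adds at most $2\rho$ per trip and gives a vehicle routing solution. Hence the mixed trips of $x$ have total length at least $\Phi-O(\varepsilon n)$. So the teams of $U$ travel at least $\mathrm{len}(U)+n\Phi-O(\varepsilon n^2)$ in total.

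A far team $x$ has at least $(1-2\eta)n/k$ trips with a near host. Each has length at least $2(r_x-\rho)\ge2(1-\varepsilon)r_x$. Summing over the far teams completes the proof. ∎

## 3 Design of Schedule

### 3.1 Levels and Flips

Suppose $V$ is divided into super-teams $X_1,\dots,X_G$ of even size $p$ and a remainder $R$ of even size $h$, where $2\le h\le p$. Suppose also that a super-match is given for every two super-teams. We extend these to a feasible schedule.

**Flips.** Let $F,F'$ be edge-disjoint perfect matchings of the same teams. Orient each cycle of $F\cup F'$ cyclically, so that every team is at home in exactly one of $F$ and $F'$. On the four days $F,F',\bar F,\bar F'$ each team then plays AHHA or HAAH, as in the flips of [6]. This sequence is sealed and satisfies Constraint 2. So any even number of edge-disjoint perfect matchings can be played, at both venues, as a sealed sequence.

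**The remainder.** For each super-team $X$ we use the following standard construction (compare [7]).

Decompose the complete graph on $X$ into $p-1$ perfect matchings and set $h-1$ of them aside. Regard the others, together with $h$ empty matchings, as $p$ colour classes. By swapping colours along alternating paths, make all classes have the same size $(p-h)/2$.

Now every class misses $h$ teams, and every team is missed by $h$ classes. By König's theorem, this $h$-regular bipartite graph of classes and teams splits into $h$ perfect matchings. Give one to each team of $R$ to determine its opponent in each class. We obtain $p$ perfect matchings of $X\cup R$. They cover all pairs between $X$ and $R$, and all pairs in $X$ that were not set aside.

**Levels.** There are $G$ levels of $2p$ days each. In level $l$, distinct super-teams $X_i,X_j$ with $i+j\equiv2l\pmod G$ play their super-match. Meanwhile $X_l\cup R$ plays its $p$ matchings in flips.

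The matchings set aside, together with a decomposition of the complete graph on $R$, form $h-1$ perfect matchings of $V$. We play $h-2$ of them in flips after the last level. The remaining one is played on a new first day of the season and, reversed, on a new last day.

Every game occurs once. The part between the first and last days is sealed, so Constraint 4 holds. No pair of teams occurs in two adjacent pieces of the construction, so Constraint 2 holds.

### 3.2 Type-I Super-matches

This type adapts the familiar construction from packed paths [9, 16] so that it is sealed. Let $2k\mid p$ and $p\ge4k$. Write $X=(x_0,\dots,x_{p-1})$ and $Y=(y_0,\dots,y_{p-1})$, and cut both lists into *groups* of $k$ consecutive teams.

For $t\in\mathbb Z_p$, let $F_t$ match $x_i$ with $y_j$ when $i+j\equiv t$. The game is at $x_i$ exactly when $\lfloor i/k\rfloor+\lfloor j/k\rfloor$ is even. The days $F_t$ and $F_{t+k}$ give opposite letters to every team. So in the sequence
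$$F_0,\dots,F_{p-1},\ \bar F_k,\dots,\bar F_{k+p-1}$$
every team follows a shift of the periodic pattern $\mathrm H^k\mathrm A^k$.

Move $\bar F_{2k}$ to the front and $F_{3k-1}$ to the end. The two deletions shorten two different runs of length $k\ge2$. The two insertions make the sequence sealed. No day is adjacent to its reverse, so this is a super-match. Apart from games played on $O(1)$ days, every team visits each group of the other side in order, in one route.

### 3.3 Type-II Super-matches

These super-matches contain almost all the games. They are built from a linear program, which we now define.

**Definition 3.1 (Model).** For constants $s$ and $q$, an *$(s,q)$-model* is a set $P$, partitioned into *cells* of size at most $s$, together with an identification of $P\times[q]$ with a set $U$ of at least $(1-7k\eta)n$ near teams. We call $(x,i)$ a *copy* of $x$, and $C\times\{i\}$ a *copy* of the cell $C$.

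A *segment* is a sequence of between $1$ and $k$ distinct elements of one cell. A *tiling* of a cell is a set of segments that partitions it. A *plan* $\tau$ is a nonempty sequence of segments whose total number of entries $|\tau|$ is at most $k$.

For $x\in P$, the *price* $\mathrm{pr}(x,\tau)$ is the cost of the closed walk from $x$ through $\tau$. A step from $y$ to $y'$ costs
$$\max_i d\big((y,i),(y',i)\big)\ \text{ inside a segment},\qquad \max_{i,j}d\big((y,i),(y',j)\big)\ \text{ otherwise}.$$
So if a copy of $x$ follows $\tau$ and keeps each segment within one copy of its cell, its route has length at most $\mathrm{pr}(x,\tau)$. Conversely, every route within $U$ has a plan and a price, obtained by cutting it into maximal stretches that lie in one copy of a cell.

Put $W=2/\eta$, $L=W+4$, $T=\lceil2n/W\rceil$ and $\mu=T/q$. Since $q|P|=|U|$, we have
$$2|P|\le\mu L\le(1+O(\eta))\,2|P|.\tag{2}$$

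**Definition 3.2 (Configuration).** A *configuration* of a cell gives each element a cyclic word of length $L$ over $\{\mathrm H,\mathrm A\}$ with no run longer than $k$. It also specifies a set of *slots*, as follows.

- A slot of *kind* $(x,l)$ consists of $l$ consecutive positions at which $x$ has the letter A, where $1\le l\le k$.
- For a segment $\sigma=(y_1,\dots,y_l)$, a slot of *kind* $\sigma$ starting at $t$ consists of position $t+j-1$ of $y_j$, for each $j$. All these positions must carry the letter H.

No position of an element belongs to two slots. A distribution on configurations is *balanced* if every element of the cell has $L/2$ letters H in expectation.

Let $S_\gamma(\kappa)$ be the number of slots of kind $\kappa$ in the configuration $\gamma$. A route of $x$ with plan $\tau$ demands one slot of kind $(x,|\tau|)$ and one slot for each segment of $\tau$. Let $D_{x,\tau}(\kappa)$ be its demand of kind $\kappa$.

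The program has three families of variables:

- numbers $z(x,\tau)\ge0$;
- for each cell $C$, a balanced distribution $\lambda_C$ on its configurations;
- for each $x\in P$ and each cell $C$, a distribution $\pi_{x,C}$ on the tilings of $C$.

It minimizes $\sum_{x,\tau} z(x,\tau)\,\mathrm{pr}(x,\tau)$ subject to
$$\sum_\tau z(x,\tau)D_{x,\tau}(\sigma)=\Pr_{\Pi\sim\pi_{x,C}}[\sigma\in\Pi]\qquad\text{for all $x$, $C$ and segments $\sigma$ of $C$},\tag{3}$$
$$\sum_{x,\tau}z(x,\tau)D_{x,\tau}(\kappa)\le\mu\,\mathbb E_{\gamma\sim\lambda_C}S_\gamma(\kappa)\qquad\text{for all $C$ and kinds $\kappa$ of $C$}.\tag{4}$$
Constraint (3) says that each visitor covers each cell. Constraint (4) says that the home-away patterns leave room for the routes. The program has polynomial size, and we write $\mathrm{LP}$ for its value.

Theorem 6.4 rounds an optimal solution to a super-match between two sets of $Q(s)$ copies of $P$. We call this a *Type-II super-match*. The number $Q(s)$ is a multiple of $2k$ and does not depend on $q$.

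## 4 Our Algorithm

Put $g=G-6k$ and $q(s)=g\,Q(s)$. We construct $G$ candidate models, one for each of $G$ scales.

Compute a tree decomposition $\mathcal T$ of width at most $w$ [5]. By duplicating bags, make it a rooted binary tree in which every near team is assigned to its own node, whose bag contains its venue.

For an integer $s\geq 1$, repeatedly cut off a lowest subtree holding at least $s/2$ teams. This deletes a set $E(s)$ of at most $2n/s$ edges and leaves at most $s$ teams in each component.

Below we choose constants $s_1,\dots,s_{G+1}$ with $s_{i+1}\ge2s_i$. Let $\mathcal T_i$ be $\mathcal T$ without the edges of $\bigcup_{j\ge i}E(s_j)$. There are at most $4n/s_i$ such edges. At scale $i\le G$ we use the following terms.

- A *region* is a component of $\mathcal T_{i+1}$. A *block* is the nonempty set of teams in a component of $\mathcal T_i$, listed in any order.
- A region is *good* if at most $G$ edges of $\mathcal T$ leave it. Its *portals* are the graph vertices that lie in both bags of such an edge. A good region has at most $(w+1)G$ portals.
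- The *type* of a block in a good region records its size and two arrays of integers. These are $\lfloor d(u,v)/\varepsilon\rfloor$ for its teams $u,v$, and $\lfloor\min(d(u,a),3\rho)/\varepsilon\rfloor$ for its teams $u$ and the portals $a$ of the region.

The number of types in a good region is at most a constant $f(s_i)$, which does not depend on $s_{i+1}$. We set
$$s_1=1,\qquad s_{i+1}=5G\,f(s_i)\,q(s_i)\,s_i .$$

In each good region, collect blocks of equal type into as many bundles of $q(s_i)$ blocks as possible. Each bundle becomes a cell of $P$, and its blocks are the copies of that cell. Finally delete elements of $P$ until
$$|P|=\left\lfloor\frac{n-2}{G\,Q(s_i)}\right\rfloor .$$
This is the $i$-th model. Theorem 6.1 shows that enough elements are available.

**Algorithm 1: Schedule TTP-$k$**

1. Compute $c$, $\rho$ and, by (R1), optimal vehicle tours for the far teams.
2. For $i=1,\dots,G$:
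   1. Build the $i$-th model, and put $Q=Q(s_i)$ and $p=Q|P|$.
   2. Divide its $gQ$ copies of $P$ into $g$ *regular* super-teams of $Q$ copies each.
   3. Extend each vehicle tour to an ordered group of exactly $k$ teams, using non-far teams outside $U$. Add further groups of such teams to form $6k$ *special* super-teams of size $p$. The teams left over form $R$.
   4. Solve the linear program.
   5. Use Type-II super-matches between regular super-teams, and Type-I super-matches for all other pairs of super-teams.
   6. Assemble the schedule as in Section 3.1.
3. Return the cheapest of the $G$ schedules.

Step 2.3 is possible because there are at most $\eta n$ tours and room for $6p\ge\eta n$ groups. The remainder contains no far team. Its size $h=n-Gp$ is even and satisfies $2\le h<GQ+2\le p$.

## 5 An Example Where the Independent Lower Bound Fails

Take a hub $o$ with $\nu$ branches of each of two shapes, where $\nu$ is even.

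- A *stick* is a pendant edge of length $5$ with two teams at its end.
- A *ring* is a cycle $o,u,v,u'$ with edge lengths $4,2,2,4$ and one team at each of $u,v,u'$.

The graph is outerplanar, and $n=5\nu$. We do not rescale distances in this section.

**Proposition 5.1.** *For $k=3$ there is $\delta>0$ such that these instances satisfy $\mathrm{OPT}\ge(1+\delta)\,\mathrm{ILB}$ for all large $n$.*

**Proof.** Consider a visitor at distance $r\in\{4,5,6\}$ from $o$. We disregard the $O(1)$ trips that meet its own branch. Cut every other trip into maximal parts lying in one branch. The trip costs $2r$ plus the lengths of the closed walks from $o$ through its parts.

Charge a part with $j$ games the length of its walk plus $f_j$, where
$$(f_1,f_2,f_3)=(0,8,8),\quad(0,10,10),\quad(\tfrac23,\tfrac{34}3,12)\qquad\text{for } r=4,5,6 .$$
The charges of a trip never exceed its cost. For $r=6$ they fall short by at least $2/3$ if the trip has fewer than three games.

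A stick is charged $10+f_2$ if it forms one part, and $20+2f_1\ge10+f_2$ otherwise. This inequality is strict for $r=4$. A ring is charged $12+2r$ if it forms one part with $v$ in the middle, and at least $4$ more otherwise.

The resulting lower bound $\nu(22+f_2+2r)$ is attained up to $O(1)$. Use one trip per branch, except that for $r=6$ every three sticks are covered by two trips.

Suppose that $\mathrm{OPT}\le\mathrm{ILB}+o(n^2)$ along a subsequence. Then the losses above occur $o(n^2)$ times in total. By averaging, some ring $o,u,v,u'$ has three properties.

1. All but $o(n)$ teams visit $u$ and $v$ on consecutive days.
2. All but $o(n)$ trips of $v$ have three games.
3. All but $o(n)$ trips of $u$ consist of one whole branch. So $u$ has at most $n/5+o(n)$ trips with an odd number of games.

By property 2, $v$ has $n/3+o(n)$ home stands, so all but $o(n)$ of them have three games. The season therefore splits into $o(n)$ intervals, on each of which $v$ follows the periodic pattern HHHAAA. On each interval put $\chi(t)=\pm(-1)^t$, with the sign chosen so that the full home stands of $v$ have sum $+1$.

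The sum of $\chi$ over the home days of $v$ is $n/3+o(n)$. By property 1, its sum over the home days of $u$ is $-n/3+o(n)$. Its sum over all days is $o(n)$, so its sum over the away days of $u$ is $n/3+o(n)$. But within an interval, a trip with two games contributes $0$ and any other trip at most $1$. This contradicts property 3. ∎

## 6 Proof of Results

**Theorem 6.1.** *For every $i\le G$, Section 4 produces an $(s_i,q(s_i))$-model. For at least one $i$, the $U$-routes have total price at most $\mathrm{len}(U)+O(\varepsilon n^2)$.*

**Proof.** At most $2\eta n$ teams are not near. At most $8\eta n/s_{i+1}$ regions are not good, and they hold at most $8\eta n$ teams. There are at most $5n/s_{i+1}$ regions, and each good one has at most $f(s_i)q(s_i)s_i$ teams outside bundles. This loses at most $\eta n$ further teams.

So the bundles hold at least $(1-11\eta)n$ teams. The prescribed size of $U$ lies between $(1-7k\eta)n$ and $(1-6k\eta)n$. Since $6k\ge12$, the first claim follows.

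The optimal schedule has at most $2n^2$ legs. Call a leg *bad at scale $i$* if it joins near teams in the same region but in different blocks. The partitions are nested, so a leg is bad at no more than one scale. Choose a scale with at most $2\eta n^2$ bad legs.

Among the legs of $U$-routes, set aside three kinds:

- the bad legs;
- the $O(\eta n^2)$ legs of $U$-routes that lie inside mixed trips;
- the at most $2s_in$ legs that join a visitor's home to a host in its own block.

Each of them is priced at most $2\rho$, so together they contribute $O(\varepsilon n^2)$.

Any other leg $uv$ lies inside a segment or joins two different regions. In the first case its price is at most $d(u,v)+\varepsilon$, since the copies of a cell have equal type.

In the second case a shortest $u$–$v$ path contains a portal $a$ of the region of $u$, and $d(u,a)\le2\rho$. Any copy $u'$ of the same element has $d(u',a)\le d(u,a)+\varepsilon$, and hence $d(u',v)\le d(u,v)+\varepsilon$. Applying the same argument at $v$ to the pair $u',v$ bounds the price by $d(u,v)+2\varepsilon$. Summing over the $O(n^2)$ legs proves the second claim. ∎

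**Theorem 6.2.** *For every model the linear program is feasible, and $q^2\,\mathrm{LP}$ is at most the total price of the $U$-routes plus $O(\varepsilon n^2)$.*

**Proof.** Extend each team's home-away word in the optimal schedule to length $TW\ge2n$. Use alternating letters, starting with the opposite of its last letter. The extended word has equally many letters H and A, and no run longer than $k$. Give every team of $U$ a fictitious one-game route to itself, using one of its added letters A and one of its added letters H.

Divide time into $T$ windows of $W$ days, and cut the $U$-routes at the window boundaries. There are at most $nT=O(\eta n^2)$ cuts. The cuts and the fictitious routes therefore raise the total price by $O(\varepsilon n^2)$. Let $z(x,\tau)$ be the number of resulting routes of copies of $x$ with plan $\tau$, divided by $q^2$.

For each copy of $x$ and each copy of a cell $C$, the segments of that visitor in that copy form a tiling of $C$. Let $\pi_{x,C}$ be the empirical distribution of these $q^2$ tilings. Then (3) holds.

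Close each window word $a_1\cdots a_W$ into a cyclic word by appending $\bar a_W\,a_W\,a_1\,\bar a_1$, where a bar denotes the opposite letter. This adds two letters H and two letters A, and creates no run longer than two.

Each copy of $C$ now has a configuration in each window, whose slots are those occupied by the routes. Let $\lambda_C$ be the empirical distribution of these $qT$ configurations. It is balanced. Counting the slots of kind $\kappa$ in two ways gives
$$q^2\sum_{x,\tau}z(x,\tau)D_{x,\tau}(\kappa)=qT\,\mathbb E_{\gamma\sim\lambda_C}S_\gamma(\kappa),$$
which proves (4). ∎

For the converse we need the rounding argument of Beck and Fiala [2], with an objective function.

**Lemma 6.3.** *Let $B$ be a nonnegative integer matrix with column sums at most $\Delta$, and let $y\ge0$ be a rational vector. For any rational linear objective, one can find in polynomial time an integer vector $Z\ge0$ of no larger objective value with $\|BZ-By\|_\infty\le\Delta$.*

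**Proof.** Keep every coordinate between its original floor and ceiling, and freeze it once it is an integer. Call a row active if its entries in unfrozen columns sum to more than $\Delta$. There are fewer active rows than unfrozen columns. So an optimal vertex, subject to preserving the values of the active rows, has a new integer coordinate. Move to this vertex and repeat. A row changes only after it becomes inactive, and then by at most $\Delta$ in total. ∎

**Theorem 6.4.** *For every $s$ there is a multiple $Q=Q(s)$ of $2k$, depending only on $s,k,\eta$, with the following property. In any $(s,q)$-model, let $X$ and $Y$ be disjoint sets consisting of $Q$ copies of $P$ each, and put $p=Q|P|$. Then one can construct in polynomial time a super-match between $X$ and $Y$ with travel at most*
$$2Q^2\,\mathrm{LP}+O(\varepsilon p^2).$$

**Proof.** Fix an optimal solution $(z,\lambda,\pi)$ and put $\Delta=2k+1$. Choose $K=K(s,k)$ such that, for every cell,
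$$K\ge\Delta\big(k^2+\text{number of its segments}\big)+\text{number of its tilings}.$$
In Steps 1–5 we build a timetable in which games may be repeated. Step 6 removes the repetitions.

**Step 1: Patterns.** The balanced distributions of a cell form a rational polytope that depends only on $k$, $L$ and the size of the cell. Let $b_0$ be a common denominator of the vertices of these finitely many polytopes.

Every configuration $\gamma$ has positive weight at some vertex. Indeed, $\gamma$ and the configuration with complementary words and no slots average to a balanced distribution.

Write $\lambda_C=\sum_j\alpha_j\xi_j$ as a convex combination of all the vertices $\xi_j$. Let $b$ be a multiple of $b_0$ that is large in terms of $s,k,\eta$. We can then choose integers
$$n_j\ge(1-\eta)\alpha_j\,b/b_0+\Delta\qquad\text{with}\qquad\sum_j n_j=b/b_0 .$$
List each configuration $\gamma$ exactly $b_0\sum_jn_j\xi_j(\gamma)$ times. The list has $b$ entries and is balanced. It contains $\gamma$ at least $(1-\eta)b\lambda_C(\gamma)+\Delta$ times.

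Put $m=bL$, and take $b$ large enough that $K\le\eta m/4$. Consider the set $P\times\mathbb Z_m$, whose elements we call *roles*. Give the $m$ copies of each cell in this set the $b$ listed configurations, each in all $L$ rotations. Repeat them periodically in time. Then the following hold on every day.

**(a)** For each $x\in P$, exactly $m/2$ roles of $x$ have the letter H.

**(b)** For each kind $\kappa$ of a cell $C$, at least $(1-\eta)b\,\mathbb E_{\lambda_C}S_\gamma(\kappa)+\Delta$ slots of kind $\kappa$ start.

For (b) we used that every kind occurs in some configuration.

**Step 2: Routes.** Put $\theta=(1-\eta)b/\mu$. By (2),
$$(1-O(\eta))\,m/2\le\theta|P|\le(1-\eta)\,m/2 .\tag{5}$$
Let $\Lambda_0$ be a large constant, to be fixed in Step 5. Let $N$ be the largest multiple of $L$ with $N\theta\le\Lambda_0$. Since $|P|$ is large, $N$ is large and $N\theta\ge\Lambda_0-1$.

We work in cyclic time $\mathbb Z_N$. Fractionally, we start $\theta z(x,\tau)$ routes of $x$ with plan $\tau$ on every day. Apply Lemma 6.3 to these numbers, with total price as the objective and with two families of rows:

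- for each day and each kind, the demand for slots of that kind starting on that day;
- for each $x$ and each segment $\sigma$, the total number of occurrences of $\sigma$ in routes of $x$.

Every column sum is at most $(k+1)+k=\Delta$. We obtain an integral family of routes of total price at most $\Lambda_0\,\mathrm{LP}$.

By (4) and (b), on every day the demand of each kind is at most the supply. Assign distinct slots to all demands. This gives every route a visiting role, and gives each of its segments a copy of the cell. No role is used twice on one day. By (3), the segment $\sigma$ of a cell $C$ occurs in the routes of $x$ at most
$$\Lambda_0\Pr_{\pi_{x,C}}[\sigma\in\Pi]+\Delta\tag{6}$$
times.

**Step 3: Filler games.** Constraint (3) implies
$$\sum_\tau z(x,\tau)|\tau|=|P|\quad\text{for every $x$},\qquad \sum_{\sigma\ni y}\sum_{x,\tau}z(x,\tau)D_{x,\tau}(\sigma)=|P|\quad\text{for every $y$}.$$
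Hence on every day, the number of roles of a given element that are visiting on a route is within $K$ of $\theta|P|$. So is the number that are hosting a route.

Put $\iota=m/2-\theta|P|$. By (5), $\eta m/2\le\iota=O(\eta m)$. By (a), every element has on every day between $\iota/2$ and $2\iota$ idle roles with letter A. The same bounds hold for letter H. Over all elements, the numbers of idle roles with the two letters are equal.

Day by day, we match the idle away roles to the idle home roles, and call these games *fillers*. Put $M=16\iota N/|P|$. An ordered pair $(x,y)\in P^2$ is *saturated* once roles of $x$ have visited roles of $y$ in at least $M$ fillers. We avoid saturated pairs.

An element visits in at most $2\iota N$ fillers and hosts at most $2\iota N$ fillers. So it has at most $|P|/8$ saturated partners in either direction, and an idle role has at most $\iota|P|/4$ forbidden opponents. Each side of the matching problem has at least $\iota|P|/2$ roles. Every role may thus meet at least half of the other side, and Hall's theorem gives a perfect matching.

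Each pair $(x,y)$ receives at most $M+m$ fillers. By (5), $M\le c_0\eta\Lambda_0$ for some $c_0$ depending only on $k$. We call the resulting $N$ days the *draft*.

**Step 4: Epochs.** Take two *sides*, each a copy of $P\times\mathbb Z_m$, and call their elements *members*. For every $(\alpha,\beta)\in\mathbb Z_m^2$ we play an *epoch* of $N$ days. In it, member $(x,i)$ of the first side takes the role $(x,i+\alpha)$, and member $(y,j)$ of the second side takes the role $(y,j+\beta)$. Each game of the draft is played once with its visitor on the first side and its host on the second, and once with the sides exchanged. Every member then plays once a day.

Fix a member $(x,i)$ and a copy $C\times\{j\}$ on the other side. Consider an occurrence in the draft of a segment of $C$ with a role of $x$ as visitor. It is played by $(x,i)$ in $C\times\{j\}$ in exactly one epoch. The same is true of a filler in which a role of $x$ visits $C$.

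Call a day *outward* if the whole first side is away, and *inward* if it is at home. Our timetable consists of:

- one outward day followed by one inward day;
- the $m^2$ epochs;
- $e-1$ repetitions of an inward day followed by an outward day.

The number $e\geq 2$ and the opponents on the inward and outward days are determined in Step 5.

At each of the $m^2+1$ junctions, between days $F$ and $F'$, insert the four *buffer* days $\bar F,F,F',\bar F'$. If $F$ or $F'$ is an inward or outward day, use any match day with the same letters in its place. A member's letters around a junction read $a,\bar a,a,a',\bar a',a'$. So the timetable is sealed.

By (a), every member is at home on exactly half of all epoch days. It is also at home on half of the buffer days.

**Step 5: Colours and completion.** Fix again a member $(x,i)$ and a copy $C\times\{j\}$ on the other side. We colour the visits of this member to this copy. Visits to the same host must get different colours, and all games in one occurrence of a segment must get the same colour.

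Reserve $\lceil\Lambda_0\pi_{x,C}(\Pi)\rceil$ colours for each tiling $\Pi$. Each of these colours can take one occurrence of every segment of $\Pi$. By (6), at most $\Delta$ occurrences of each segment remain, and we give each its own colour. This uses at most $\Lambda_0+K$ colours. Fillers and buffer games need at most $M+m+4(m^2+1)$ more.

Let $\Lambda$ be the least multiple of $k$ greater than
$$(1+c_0\eta)\Lambda_0+K+m+4(m^2+1).$$
We fix $\Lambda_0$ so large that $\Lambda=(1+O(\eta))\Lambda_0$ and $\Lambda_0\ge1/\eta$. The colours are $0,\dots,\Lambda-1$.

So far each member has visited each member of the other side fewer than $\Lambda$ times. Consider the games needed to bring all these numbers up to $\Lambda$. All members have played equally many games, half of them at home. So the missing games in the two directions form two regular bipartite multigraphs of the same degree $e\ge m|P|$.

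By König's theorem, these multigraphs split into the $e$ outward and $e$ inward days. Give the new games the unused colours. Now every ordered pair of opposite members has exactly one game of each colour.

**Step 6: Lifting.** Put $Q=2m\Lambda$. Identify each of $X$ and $Y$ with $P\times\mathbb Z_m\times\mathbb Z_{2\Lambda}$, where the last two coordinates name the copy of $P$.

Play the timetable twice, in passes $\phi=0,1$. Suppose $(x,i)$ visits $(y,j)$ in a game of colour $l$. For every $a\in\mathbb Z_{2\Lambda}$, let the team $(x,i,a)$ visit
$$(y,j,\ a+2l+\phi)\ \text{ if the visitor is in $X$},\qquad(y,j,\ a+2l+1-\phi)\ \text{ if the visitor is in $Y$}.$$

Every team plays once a day, and every game between $X$ and $Y$ occurs exactly once. Within a pass, the parity of the difference between the last coordinates of two opponents determines the venue. So no two teams meet twice in a pass.

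The first pass ends with an outward day and the second begins with one. A repeated meeting needs opposite venues, so no pair meets on both days. Both passes are sealed. We have therefore built a super-match.

**Cost.** Each game of the draft gives rise to $m^2\cdot2\cdot2\cdot2\Lambda=8m^2\Lambda$ games. A route of the draft that does not wrap around the end of $\mathbb Z_N$ gives rise to the same number of real routes. Each occurrence of a segment has one colour, so it stays within one copy of its cell. These real routes therefore have total length at most
$$8m^2\Lambda\cdot\Lambda_0\,\mathrm{LP}\le2Q^2\,\mathrm{LP}.$$

The routes that do not wrap contain at least
$$(N-2k)\,|P|\,(\theta|P|-K)\ge(1-O(\eta))\,\Lambda|P|^2$$
games of the draft. The super-match has $2p^2=8m^2\Lambda\cdot\Lambda|P|^2$ games in all. So only $O(\eta p^2)$ games remain, and each costs at most $4\rho$ as a one-game route. Since $\rho\eta=\varepsilon$, the bound follows. ∎

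**Theorem 6.5.** *For fixed $k,w,\varepsilon$, on graphs of treewidth at most $w$, Algorithm 1 runs in polynomial time and returns a feasible schedule with travel at most $(1+O(\varepsilon))\,\mathrm{OPT}$.*

**Proof.** Feasibility follows from Section 3 and Theorem 6.4. All parameters are constants, and each step takes polynomial time. Consider the scale given by Theorem 6.1. The non-far teams outside $U$ satisfy
$$\sum r_v\le\varepsilon n+\rho\cdot O(\eta n)=O(\varepsilon n).\tag{7}$$
We bound the travel in three parts.

*Between regular super-teams.* There are fewer than $g^2/2$ Type-II super-matches. By Theorems 6.4, 6.2 and 6.1, they cost at most
$$q^2\,\mathrm{LP}+O(\varepsilon n^2)\le\mathrm{len}(U)+O(\varepsilon n^2).$$

*Between regular and special super-teams.* Each team plays $O(G)$ of the exceptional games of Section 3.2. These cost $O(Gn)$ in total, which is at most $\varepsilon n^2$.

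By (7), the closed walks from $c$ through the $O(\eta n)$ special groups have total length at most $\Phi+O(\varepsilon n)$. Moving the depot to a team of $U$ adds at most $2\rho$ per group. So each team of $U$ pays at most $\Phi+O(\varepsilon n)$.

A team $x$ in a special super-team visits at most $n/k$ regular groups. It pays at most $2r_xn/k+2\sum_{y\in U}r_y\le 2r_xn/k+2n$. There are $O(\eta n)$ such teams. Using (7) again, this part costs at most $\Psi+O(\varepsilon n^2)$.

*All other games.* These lie inside a super-team, join two special super-teams, or involve $R$. We charge $2(r_x+r_y)$ for each game between $x$ and $y$. A team outside $R$ plays $O(\eta n)$ of these games. A team of $R$ plays fewer than $2n$, and the teams of $R$ are covered by (7). The total is $O(\varepsilon n^2)$.

The three parts sum to at most $\mathrm{len}(U)+\Psi+O(\varepsilon n^2)$. By Lemma 2.3 and (1), this is at most $(1+O(\varepsilon))\,\mathrm{OPT}$. ∎

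**Theorem 6.6.** *For fixed $k$ and $\varepsilon$, the same guarantee can be achieved in polynomial time on planar graphs, on graphs of bounded highway dimension and in metrics of bounded doubling dimension.*

**Proof.** Define $c$ and $r_v$ in the given metric, with $\sum_vr_v=n$. In any schedule, the sum of $r_u+r_v$ over all legs $uv$ is at most $4n^2$.

Take the embeddings given by (R2) or (R3). In at least one of the graphs $H$, our optimal schedule has travel at most $\mathrm{OPT}+4\varepsilon n^2$. By (1), this is at most $(1+2k\varepsilon)\,\mathrm{OPT}$. Apply Theorem 6.5 in every $H$, and return the best schedule found. Since $d\le d_H$, it has the required cost.

For a doubling metric we build $H$ directly. For each nonempty annulus $\{v:2^j\le r_v<2^{j+1}\}$, choose a maximal subset $A_j$ with pairwise distances greater than $\varepsilon2^j$. Its size is bounded in terms of $\varepsilon$ and the dimension. Put $J=\lceil\log_2(1/\varepsilon)\rceil+1$, and add the following edges, with lengths given by $d$:

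- from every team to $c$;
- from every team of the $j$-th annulus outside $A_j$ to its nearest point of $A_j$;
- between all points of $A_i\cup A_j$, whenever $|i-j|\le J$.

The sets $\{c\}\cup A_j\cup\dots\cup A_{j+J}$ form a path decomposition of the chosen points and $c$. Every other team needs one more bag of size at most three. So $H$ has bounded treewidth.

If $u$ and $v$ lie in annuli at most $J$ apart, then $d_H(u,v)\le d(u,v)+2\varepsilon(r_u+r_v)$. Otherwise we may assume $r_u\le\varepsilon r_v$, and the path through $c$ gives the same bound. The argument above now applies. ∎

Rescaling $\varepsilon$ in Theorems 6.5 and 6.6 proves the Main Theorem.

## 7 Conclusion

For every fixed trip length, the Traveling Tournament Problem can be approximated arbitrarily well on planar graphs and on graphs of bounded treewidth or bounded highway dimension. For large leagues on these networks, the format of levels and super-matches used for TTP-2 is asymptotically optimal for every fixed $k$. Two things change from the case $k=2$: the super-teams become samples of the league, and the independent lower bound is replaced by a bound that accounts for the hosts.

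## 8 Scope of Future Work

Our constants come from iterating a rapidly growing function, so a scheme with a reasonable dependence on $\varepsilon$ would be valuable even on trees. The proof also needs $k$ to be fixed, and it says nothing when $k$ grows with $n$. Finally, the program (3)–(4) suggests a way of strengthening the independent lower bound. It would be interesting to test a small version of it on the benchmark instances.
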